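\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ga}{\gamma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{E}}

\title{Motif Counts in Fractal Gaussian Networks:\\ One short proof for all connected motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fractal Gaussian Network (FGN) is a random geometric graph whose vertices are sampled from Gaussian Multiplicative Chaos (GMC). Ghosh, Balasubramanian and Yang studied its expected numbers of edges, triangles, hub-and-spoke motifs and cliques in four theorems. We replace the four proofs by one argument of about a page, which has no case distinctions and quotes no estimate from GMC theory. For size parameter $n$ and fractality parameter $\nu<2/m$, the expected count of any connected motif on $m$ vertices is asymptotic to an explicit multiple of $n^{1+\binom m2\nu}$. This range of $\nu$ is optimal and contains all the earlier ones. We recover the law $n^{1+\nu}$ for edges and correct its constant. For larger motifs the result also corrects the published exponent.
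\end{abstract}

\section{Motif Counts and Fractality}\label{sec:intro}

\textbf{Anomalous growth in a network model.}
Ghosh, Balasubramanian and Yang \cite{GBY} introduced the FGN as a parametric model for networks with fractal structure. Their central result \cite[Theorem 4.3]{GBY} is that, for $\nu<1$, the expected number of edges is asymptotic to $C\rho^{1-\nu}n^{1+\nu}$, where $\rho$ is a density parameter. Their estimators of $\nu$ and their tests for fractality are built on this law. Theorems 4.4--4.6 of that paper are its companions for triangles, hub-and-spoke motifs and cliques. More recently, Cai \cite{Cai} found the edge exponent of a \emph{typical} realization in dimension two, which is smaller than $1+\nu$ when $\nu>1/2$. For the mean he refers to \cite{GBY}, whose proofs are the only ones we know.

Theorem \ref{thm:main} below covers all four motifs, on the full original ranges of $\nu$ and beyond. It proves the theorems of \cite{GBY} in corrected form, because they do not hold exactly as printed. For edges, the powers of $n$ and $\rho$ are right and only the constant changes. For a motif on $m\ge3$ vertices, the printed exponent $1+\nu$ must be replaced by $1+\binom m2\nu$. Section \ref{sec:compare} explains these differences.

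\textbf{What becomes simpler.}
In \cite{GBY}, the edge count is obtained by successive approximations of the covariance and of the domain of integration. Triangles require in addition a splitting of the domain and a dyadic decomposition. Hub-and-spoke motifs and cliques require a choice of closest point and closest pair, followed by two cases, one of which has four subcases. Two observations remove all of this.
\begin{itemize}[noitemsep]
\item After division by its value at the connection scale, the two-point function of the GMC has an exact formula that displays both its limit and a majorant.
\item A product over all pairs of points is the geometric mean of products over stars, and the integral of a product over a star factorizes.
\end{itemize}
The resulting bound also justifies removing the cutoff of the GMC inside the expectation, a step that is left implicit in \cite{GBY}.

\textbf{Sources of the ideas.}
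Fixing one vertex and rescaling the others is the usual way to count subgraphs of random geometric graphs \cite[Chapter 3]{Penrose}, and it is also used in \cite{GBY}, as is the Gaussian moment computation. The regrouping into stars is borrowed from the theory of point vortices at negative temperature, where its H\"older form bounds the partition function (see \cite{CLMP}, \cite{Kiessling}). The integral formula for integer moments of GMC, their threshold $\nu<2/m$ and their quadratic scaling exponent are classical (see \cite{Kahane}, \cite{RV}), and we derive what we need of them. Our contribution is the short argument assembled from these ideas and the resulting statement for all connected motifs.

\textbf{Organization.}
Sections \ref{sec:gmc} and \ref{sec:fgn} define the GMC and the FGN. Section \ref{sec:main} proves the theorem, specializes it to the four motifs, and shows that its range is sharp. Section \ref{sec:compare} compares it with the published statements.

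\section{Gaussian Multiplicative Chaos: Two Identities}\label{sec:gmc}

The setting is that of \cite{GBY}. Let $X_t(x)$, for $t\ge0$ and $x\in\R^d$, be a jointly measurable centered Gaussian field with
\begin{equation}\label{eq:cov}
\E[X_s(x)X_t(y)]=\int_1^{e^{\min(s,t)}}k(v\|x-y\|)\,\frac{\mathrm{d}v}{v}.
\end{equation}

\begin{assumption}\label{ass}
The function $k:[0,\infty)\to[0,\infty)$ is continuous, $k(0)=1$, and $\int_1^\infty k(v)\,\mathrm{d}v/v<\infty$.
\end{assumption}

Necessarily $k\le1$. Indeed, Cauchy--Schwarz in \eqref{eq:cov} gives $t^{-1}\int_1^{e^t}k(vr)\,\mathrm{d}v/v\le1$, and the left side tends to $k(r)$ as $t\downarrow0$.

Fix $\ga\ge0$ with $\nu:=\ga^2/d<2$. On the cube $\Omega=[-1/2,1/2]^d$ put
\[
M_t(\mathrm{d}x)=e^{\ga X_t(x)-\ga^2t/2}\dd x .
\]
The field has independent increments in $t$, so $\int h\dd M_t$ is a nonnegative martingale for each continuous $h\ge0$. Since $C(\Omega)$ is separable, $M_t$ almost surely converges weakly to a finite measure $M$, which is the GMC. It suffices throughout to let $t\to\infty$ along the integers.

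For $r>0$ define
\[
\phi(r)=\int_r^\infty k(v)\,\frac{\mathrm{d}v}{v},\qquad w(r)=e^{\ga^2\phi(r)} .
\]
As $k\ge0$, the covariance $\E[X_t(x)X_t(y)]$ increases to $\phi(\|x-y\|)$. The formula for the mean of a lognormal variable therefore gives, for distinct $x_1,\dots,x_m$,
\begin{equation}\label{eq:gauss}
\E\prod_{i=1}^m e^{\ga X_t(x_i)-\ga^2t/2}
=\prod_{i<j}e^{\ga^2\E[X_t(x_i)X_t(x_j)]}
\ \uparrow\ \prod_{i<j}w(\|x_i-x_j\|)\qquad(t\to\infty).
\end{equation}
The second identity comes from substituting $v=\sigma s$ in the definition of $\phi$:
\[
R_\sigma(r):=\frac{w(\sigma r)}{w(\sigma)}=\exp\Big(\ga^2\int_r^1k(\sigma s)\,\frac{\mathrm{d}s}{s}\Big),\qquad \sigma,r>0 .
\]
Since $0\le k\le1$ and $k$ is continuous with $k(0)=1$, it shows that
\begin{equation}\label{eq:ratio}
R_\sigma(r)\le\max(1,r^{-\ga^2}),\qquad \lim_{\sigma\downarrow0}R_\sigma(r)=r^{-\ga^2}.
\end{equation}

In \cite{GBY} the limiting covariance is moreover taken to have the form
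\begin{equation}\label{eq:log}
\phi(r)=\ln_+(T/r)+g(r),\qquad T>0,\quad g\text{ bounded and continuous on }[0,\infty).
\end{equation}
In that case we write $\kappa=Te^{g(0)}$, so that $w(\sigma)=(\kappa/\sigma)^{\ga^2}(1+o(1))$ as $\sigma\downarrow0$. Assumption \ref{ass} alone gives $\phi(\sigma)/\ln(1/\sigma)\to1$, that is, $w(\sigma)=\sigma^{-\ga^2+o(1)}$.

\section{Fractal Gaussian Networks}\label{sec:fgn}

Fix a density parameter $\rho>0$. For a size parameter $n$, set
\begin{equation}\label{eq:sigma}
\sigma=\pi^{-1/2}(\rho/n)^{1/d}.
\end{equation}
Given $M$, the network is generated as follows.
\begin{itemize}[noitemsep]
\item The number $N$ of vertices is Poisson with mean $nM(\Omega)$.
\item The vertices receive independent positions with law $M/M(\Omega)$.
\item Independently for each pair, vertices at positions $x$ and $y$ are joined with probability $e^{-\|x-y\|^2/\sigma^2}$.
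\end{itemize}
For a finite simple graph $H$, let $N_H$ be the number of subgraphs of the network, not necessarily induced, that are isomorphic to $H$.

\section{Expected Motif Counts in the FGN}\label{sec:main}

\subsection{Connected Motifs}

Let $H$ be a connected graph on $\{1,\dots,m\}$, $m\ge2$, with $a_H$ automorphisms. Put
\[
p=\binom m2,\qquad
F(x_1,\dots,x_m)=\prod_{\{i,j\}\in E(H)}e^{-\|x_i-x_j\|^2},\qquad
J_H=\int F(u)\prod_{i<j}\|u_i-u_j\|^{-\ga^2}\dd u .
\]
Here and below, $\int\cdots\dd u$ means that $u_1=0$ and that $u_2,\dots,u_m$ range over $\R^d$. In Lebesgue integrals we ignore the null set where two points coincide.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and $\nu<2/m$. Then $0<J_H<\infty$ and, as $n\to\infty$,
\begin{equation}\label{eq:main}
\E[N_H]=\frac{J_H}{a_H}\,n^m\sigma^{d(m-1)}w(\sigma)^p\,(1+o(1)).
\end{equation}
In particular $\E[N_H]=n^{1+p\nu+o(1)}$. If the covariance has the form \eqref{eq:log}, then
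\begin{equation}\label{eq:power}
\E[N_H]=C_H\,\rho^{m-1-p\nu}\,n^{1+p\nu}(1+o(1)),\qquad
C_H=\frac{(\sqrt\pi\,\kappa)^{p\ga^2}J_H}{\pi^{d(m-1)/2}\,a_H}.
\end{equation}
\end{theorem}

\begin{proof}
We find the asymptotics of the deterministic integral
\[
I_\sigma=\int_{\Omega^m}F(x/\sigma)\prod_{i<j}w(\|x_i-x_j\|)\dd x ,
\]
and then show that $\E[N_H]=n^mI_\sigma/a_H$.

\medskip\noindent\emph{Step 1: rescaling.}
Substitute $x_i=y+\sigma u_i$ with $u_1=0$, and integrate out $y$. This gives
\begin{equation}\label{eq:scaled}
\frac{I_\sigma}{\sigma^{d(m-1)}w(\sigma)^p}
=\int \mathrm{Vol}\Big(\bigcap_{i=1}^m(\Omega-\sigma u_i)\Big)\,F(u)\prod_{i<j}R_\sigma(\|u_i-u_j\|)\dd u .
\end{equation}
The volume is at most $1$ and tends to $1$ as $\sigma\downarrow0$. By \eqref{eq:ratio}, the integrand converges to that of $J_H$.

\medskip\noindent\emph{Step 2: domination.}
Any two vertices $i,j$ of $H$ are joined by a path with fewer than $m$ edges, so Cauchy--Schwarz gives $\|u_i-u_j\|^2\le-m\ln F(u)$. Averaging over the $p$ pairs yields $F(u)\le\prod_{i<j}e^{-\|u_i-u_j\|^2/(mp)}$. Set
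\[
b(z)=e^{-\|z\|^2/(mp)}\max(1,\|z\|^{-\ga^2}).
\]
By \eqref{eq:ratio} and the inequality of arithmetic and geometric means, the integrand in \eqref{eq:scaled} is, for every $\sigma$, at most
\begin{equation}\label{eq:amgm}
\prod_{i<j}b(u_j-u_i)
=\prod_{i=1}^m\Big(\prod_{j\ne i}b(u_j-u_i)^{m/2}\Big)^{1/m}
\le\frac1m\sum_{i=1}^m\prod_{j\ne i}b(u_j-u_i)^{m/2}.
\end{equation}
In the $i$-th summand take the differences $u_j-u_i$, $j\ne i$, as variables. This linear map and its inverse have integer coefficients, so it preserves volume. Each summand thus has integral $(\int_{\R^d}b^{m/2})^{m-1}$, which is finite because $m\ga^2/2<d$. Hence $I_\sigma<\infty$ for every $\sigma$, and by dominated convergence \eqref{eq:scaled} tends to $J_H\in(0,\infty)$.

\medskip\noindent\emph{Step 3: the expected count.}
Fix $n$, and let
\[
U_t=\int_{\Omega^m}F(x/\sigma)\,M_t^{\otimes m}(\mathrm{d}x),\qquad
U=\int_{\Omega^m}F(x/\sigma)\,M^{\otimes m}(\mathrm{d}x).
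\]
Given $M$, the mean number of ordered $m$-tuples of distinct vertices is $(nM(\Omega))^m$. Given also $N$, the positions $x$ of such a tuple have law $(M/M(\Omega))^{\otimes m}$, and the edges of $H$ are then all present with probability $F(x/\sigma)$. Each copy of $H$ arises from $a_H$ tuples. Therefore $\E[N_H]=n^m\E[U]/a_H$.

Since $F$ is continuous, $U_t\to U$ almost surely. By \eqref{eq:gauss} and monotone convergence, $\E[U_t]\uparrow I_\sigma<\infty$. With $c_\sigma=\min_{x\in\Omega^m}F(x/\sigma)>0$ we have
\[
c_\sigma M_t(\Omega)^m\le U_t\le M_t(\Omega)^m .
\]
The left inequality shows that the martingale $M_t(\Omega)$ is bounded in $L^m$. By Doob's maximal inequality, $\sup_tM_t(\Omega)^m$ is integrable, and by the right inequality it dominates every $U_t$. So $\E[U]=I_\sigma$, which proves \eqref{eq:main}.

The other two assertions follow on inserting \eqref{eq:sigma} and the expressions for $w(\sigma)$ given after \eqref{eq:log}.
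\end{proof}

In the rest of this section we assume \eqref{eq:log}, as in \cite{GBY}.

\subsection{Edge Counts}

\begin{corollary}\label{cor:edge}
For $\nu<1$, the number $\D$ of edges satisfies
\[
\E[\D]=C\rho^{1-\nu}n^{1+\nu}(1+o(1)),\qquad
C=\frac{\kappa^{\ga^2}}{2}\,\pi^{(\ga^2-d)/2}\int_{\R^d}\frac{e^{-\|z\|^2}}{\|z\|^{\ga^2}}\dd z .
\]
\end{corollary}

\begin{proof}
Take $m=2$, $p=1$ and $a_H=2$ in \eqref{eq:power}.
\end{proof}

For edges alone, the path bound and \eqref{eq:amgm} are unnecessary, since \eqref{eq:ratio} already supplies the integrable majorant $e^{-\|u_2\|^2}\max(1,\|u_2\|^{-\ga^2})$ in \eqref{eq:scaled}.

\subsection{Triangle, Hub-and-Spoke and Clique Counts}

Let $\Delta$ count triangles, $S_\ell$ stars with $\ell\ge2$ spokes, and $Q_\ell$ cliques on $\ell\ge3$ vertices.

\begin{corollary}\label{cor:others}
With the constants of \eqref{eq:power},
\begin{align*}
\E[\Delta]&=C_{K_3}\,\rho^{2-3\nu}\,n^{1+3\nu}(1+o(1))&&\text{for }\nu<2/3,\\
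\E[S_\ell]&=C_{K_{1,\ell}}\,\rho^{\ell-\binom{\ell+1}2\nu}\,n^{1+\binom{\ell+1}2\nu}(1+o(1))&&\text{for }\nu<2/(\ell+1),\\
\E[Q_\ell]&=C_{K_\ell}\,\rho^{\ell-1-\binom\ell2\nu}\,n^{1+\binom\ell2\nu}(1+o(1))&&\text{for }\nu<2/\ell.
\end{align*}
\end{corollary}

\begin{proof}
Apply \eqref{eq:power} with $m=3$, $m=\ell+1$ and $m=\ell$.
\end{proof}

The hypotheses of \cite[Theorems 4.4--4.6]{GBY} imply $\nu<1/2$, $\nu<1/\ell$ and $\nu<1/(\ell-1)$ respectively, so each of our three ranges is strictly larger.

\subsection{The heavy-tailed regime}

The authors of \cite{GBY} suggest that the expected counts become infinite for large $\nu$. This happens exactly where Theorem \ref{thm:main} stops. For this complement, and only here, we use a result of GMC theory: under \eqref{eq:log} and for $\nu<2$, the martingale $M_t(\Omega)$ converges in $L^1$ (Kahane \cite{Kahane}; see also \cite[Section 2]{RV}).

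\begin{proposition}
If $H$ has $m\ge2$ vertices and $2/m\le\nu<2$, then $\E[N_H]=\infty$ for every $n$.
\end{proposition}

\begin{proof}
The identity $\E[N_H]=n^m\E[U]/a_H$ and the bound $U\ge c_\sigma M(\Omega)^m$ remain valid. By Kahane's theorem, $M_t(\Omega)$ is a conditional expectation of $M(\Omega)$. Jensen's inequality, \eqref{eq:gauss} and \eqref{eq:log} then give, for some $c>0$,
\[
\E[M(\Omega)^m]\ge\lim_{t\to\infty}\E[M_t(\Omega)^m]\ge cZ,\qquad
Z=\int_{\Omega^m}\prod_{i<j}\|x_i-x_j\|^{-\ga^2}\dd x .
\]
Divide $\Omega$ into $2^d$ equal cubes. By scaling, the configurations with all points in a common cube contribute $2^{p\ga^2-d(m-1)}Z\ge Z$ to $Z$. The remaining configurations contribute a positive amount, which forces $Z=\infty$.
\end{proof}

\section{The Published Statements: A Comparison}\label{sec:compare}

\textbf{The exponent for larger motifs.}
Theorems 4.4--4.6 of \cite{GBY} state the order $n^{1+\nu}$. Their proofs retain a single factor $\sigma^{-\ga^2}$ after rescaling, whereas each of the $p$ pairs of points produces one. The need for a correction can be seen without any GMC computation. We have $\E[N]\le n$, and the degrees satisfy $\sum_v\deg v=2\D$ and $\sum_v(\deg v)^2=2S_2+2\D$. Cauchy--Schwarz gives
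\[
(2\E[\D])^2\le n\,\big(2\E[S_2]+2\E[\D]\big).
\]
If $\E[\D]$ has order $n^{1+\nu}$ with $\nu>0$, then $\E[S_2]$ has order at least $n^{1+2\nu}$. The printed Theorems 4.3 and 4.5 are therefore incompatible. Likewise, the conjecture in \cite{GBY} that all expected subgraph counts have exponent $1+\nu$ is false.

\textbf{The constant for edges.}
Theorem 4.3 of \cite{GBY} has $\pi^{(d-\ga^2)/2}$ where Corollary \ref{cor:edge} has $\kappa^{\ga^2}\pi^{(\ga^2-d)/2}$. The sign in the power of $\pi$ can be checked at $\ga=0$. There the mean degree tends to $\rho$, so $C$ must be $1/2$, while the printed formula gives $\pi^d/2$. The factor $\kappa^{\ga^2}$ is lost when $\phi(r)=(1+o(1))\ln(1/r)$ is used inside an exponential. It cannot be omitted, because replacing $k$ by $k(\lambda\,\cdot)$ preserves all the hypotheses and changes $\kappa$ to $\kappa/\lambda$.

\textbf{The form of the covariance.}
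In \cite{GBY}, \eqref{eq:log} is presented as a consequence of Assumption \ref{ass}. It is in fact an additional condition, and the pure power law can fail without it. Take
\[
k(r)=\sum_{j\ge1}2^{-j}e^{-\lambda_j^2r^2},\qquad\lambda_j=e^{2^j}.
\]
This mixture of Gaussians is positive definite in every dimension and satisfies Assumption \ref{ass}. Integrating the $j$-th term of $1-k$ over $[1/\lambda_j,1]$ gives
\[
\int_0^1(1-k(s))\,\frac{\mathrm{d}s}{s}\ge\sum_{j\ge1}2^{-j}(1-e^{-1})\ln\lambda_j=\infty .
\]
Hence $\phi(\sigma)-\ln(1/\sigma)\to-\infty$, and \eqref{eq:main} gives $\E[\D]=o(n^{1+\nu})$ for $0<\nu<1$. Formula \eqref{eq:main} is the form of the theorem that holds for every kernel allowed by Assumption \ref{ass}.

\section{Conclusion}

The expected count of every connected motif in the FGN follows from one change of variables, the inequality of arithmetic and geometric means, and Doob's inequality. Both the growth exponent and the threshold for finiteness depend on the motif only through its number of vertices. These results concern means. In view of Cai's theorem for edges \cite{Cai}, a natural next question is for which $\nu$ the count of a larger motif in a single realization has the same order as its mean.

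\begin{thebibliography}{CLMP92}

\bibitem[Cai26]{Cai}
C.~Cai.
Single-graph inference for fractal Gaussian networks.
arXiv:2610.11597, 2026.

\bibitem[CLMP92]{CLMP}
E.~Caglioti, P.-L.~Lions, C.~Marchioro and M.~Pulvirenti.
A special class of stationary flows for two-dimensional Euler equations: a statistical mechanics description.
\emph{Comm. Math. Phys.} 143:501--525, 1992.

\bibitem[GBY22]{GBY}
S.~Ghosh, K.~Balasubramanian and X.~Yang.
Fractal Gaussian Networks: a sparse random graph model based on Gaussian Multiplicative Chaos.
\emph{IEEE Trans. Inform. Theory} 68(5):3234--3252, 2022.
Theorem numbers refer to arXiv:2008.03038.

\bibitem[Kah85]{Kahane}
J.-P.~Kahane.
Sur le chaos multiplicatif.
\emph{Ann. Sci. Math. Qu\'ebec} 9(2):105--150, 1985.

\bibitem[Kie93]{Kiessling}
M.~K.-H.~Kiessling.
Statistical mechanics of classical particles with logarithmic interactions.
\emph{Comm. Pure Appl. Math.} 46:27--56, 1993.

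\bibitem[Pen03]{Penrose}
M.~Penrose.
\emph{Random Geometric Graphs}.
Oxford University Press, 2003.

\bibitem[RV14]{RV}
R.~Rhodes and V.~Vargas.
Gaussian multiplicative chaos and applications: a review.
\emph{Probab. Surv.} 11:315--392, 2014.

\end{thebibliography}
\end{document}
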